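# Bayes Consistency of Decomposition Learning Methods for Support Vector Machines with a Fixed Stopping Tolerance

Claude

*Autonomous unpublished manuscript*

***Abstract*— Decomposition methods for support vector machines (SVMs) stop when the optimality conditions hold up to a tolerance $\tau$. Software keeps $\tau$ fixed, whereas general consistency results require the optimization error to vanish as the sample grows. We show that whether a fixed tolerance suffices depends on the kernel. For the Laplace kernel, the Matérn kernels and other kernels of finite order, there is a $\tau_0>0$, depending only on the kernel, such that all solutions accepted with $\tau\le\tau_0$ are Bayes consistent for every distribution with a density. Under Hölder and margin conditions, they also attain the minimax rate in the interior of the support. For a Gaussian kernel of fixed width, no positive tolerance guarantees consistency. As an application, for Lipschitz class probabilities the minimax rate is reached after a constant number of two-variable updates per sample, whichever violating pairs are selected.**

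***Index Terms*— Support vector machines, decomposition method, stopping criterion, Bayes consistency, minimax rate**

## I. Introduction

Training a support vector machine (SVM) [1] on $l$ samples requires solving a quadratic programming (QP) problem with $l$ variables. This is usually done by a decomposition method, such as sequential minimal optimization (SMO) [2], SVM$^{\rm light}$ [3] or LIBSVM [4]. These methods update a few variables at a time and stop once no pair of variables violates the optimality conditions by more than a tolerance $\tau$.

Finite termination has been studied extensively. Keerthi and Gilbert [5] treated SMO, and Lin [6] treated a class containing SVM$^{\rm light}$. Takahashi and Nishi [7] introduced a second tolerance $\epsilon$ for the bound constraints and proved termination whenever each working set contains a violating pair. Their theorem says nothing about the output except that it passes the stopping test. They justify the test by letting $\tau,\epsilon\to0$ for a fixed training set. In practice the opposite limit is taken: $\tau$ keeps its default value while $l$ grows. It is therefore natural to ask whether passing the test with a fixed $\tau$ is enough for learning.

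Existing statistical results do not answer this question. Steinwart [8] proved consistency of exact solutions. Hush *et al.* [9], List *et al.* [10] and Steinwart *et al.* [11] related stopping criteria to the accuracy of the primal objective, which enters the risk bound additively. The tradeoff analyses [12], [13] accordingly match the optimization error to the statistical error. At a fixed tolerance, this approach bounds the limiting excess risk only by $O(\tau)$. Cabannes and Vigogna [14] showed that a small constant excess hinge risk can be harmless, but they assume a fixed function that already classifies optimally and restrict the Lipschitz constant of the classifier.

In this paper, we prove the following results.

1. For every kernel of finite order, a sufficiently small constant tolerance guarantees Bayes consistency for every distribution with a density (Theorem 1). The admissible tolerance depends neither on $l$ nor on the distribution, and the guarantee holds for all accepted solutions simultaneously.
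2. The same tolerance gives the minimax exponent of Audibert and Tsybakov [15] on compact subsets of the interior of the support (Theorem 2).
3. For a Gaussian kernel of fixed width, every positive tolerance accepts solutions whose excess risk stays bounded away from zero (Theorem 3).

We also show that, unlike $\tau$, the ratio of $\epsilon$ to the upper bound $C$ cannot be kept fixed.

The positive results do not use objective values. We read the relaxed optimality conditions as an elliptic inequality in which the local majority of labels pulls the decision function toward $\pm1$. An estimate over dyadic scales then shows that the slack $\tau$ is amplified by only a constant factor. The cutoff and absorption technique is borrowed from elliptic regularity theory [16], and the treatment of distant values follows the idea of nonlocal tails [17].

Section II collects known tools, and Section III describes the stopping test and the statistical setting. Section IV proves the main theorems. Section V applies them to learning algorithms, and Section VI discusses their limits.

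## II. Preliminaries

We write $B(x,\rho)$ for a closed ball in $\mathbb R^n$, $B_\rho=B(0,\rho)$, $|E|$ for Lebesgue measure, $[t]_\pm=\max\{\pm t,0\}$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The norm of the Sobolev space $H^t(\mathbb R^n)$ is $\|\cdot\|_t$, and $\|\cdot\|_\infty$ is the supremum norm. The letter $c\ge1$ denotes constants that may change from line to line. Probabilities involving suprema are understood as outer probabilities.

*Definition 1:* A kernel $K$ has *finite order* $s>n/2$ if
$$K(x,y)=(2\pi)^{-n}\int e^{i(x-y)\cdot\xi}\,a(\xi)^{-1}d\xi,$$
where $a$ is smooth and even, $a(\xi)\ge\langle\xi\rangle^{2s}/c$, and $|\partial^m a(\xi)|\le c_m\langle\xi\rangle^{2s-|m|}$ for every multi-index $m$.

Matérn kernels have $a(\xi)$ proportional to $(\omega^2+|\xi|^2)^s$. The Laplace kernel $e^{-\omega|x-y|}$ is the case $s=(n+1)/2$.

The reproducing kernel Hilbert space of a kernel is denoted by $\mathcal H$, with norm $\|\cdot\|$. For a kernel of finite order, $\mathcal H=H^s$ and $\langle v,w\rangle=(2\pi)^{-n}\int a\,\hat v\,\overline{\hat w}$. Its elements are Hölder continuous and vanish at infinity. We use the following known facts.

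* **(F1)** Away from the origin, the inverse Fourier transform of $a$ is a function bounded by $c|y|^{-n-2s}$ [18, Ch. VI, §4].
* **(F2)** For $v\in H^s$, we have $\inf_{\deg P<s}\sup_{B_1}|v-P|\le c|v|_{H^s(B_1)}$. Here $P$ is a polynomial and the right side is the Sobolev–Slobodeckij seminorm. This is [19] combined with the Sobolev embedding.
* **(F3)** On a fixed cube, the unit ball of $H^s$ has a $\delta$-net in the supremum norm of log-cardinality at most $c\delta^{-n/s}$, for $0<\delta\le1$ [20].
* **(F4)** If $V$ is a convex body, $E\subset V$ and $\deg P\le N$, then $\sup_V|P|\le(4n|V|/|E|)^N\sup_E|P|$ [21].
* **(F5)** Let $D=\sup_g|\sum_{i=1}^l(g(Z_i)-\mathbb Eg)|$, where the $Z_i$ are i.i.d. and $g$ ranges over a separable, uniformly bounded class with $l\,\mathbb Eg^2\le N$. Then $\Pr\{D\ge\mathbb ED+t\}\le\exp(-t^2/(c(N+\mathbb ED+t)))$, where $c$ depends only on the uniform bound [22, Ch. 12].

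## III. Decomposition Method

### A. SVM Dual Problem

Let $(p_i,d_i)\in\mathbb R^n\times\{1,-1\}$, $i=1,\dots,l$, be the training samples.

*Problem 1:* Minimize
$$W(\alpha)=\frac12\sum_{i,j}\alpha_i\alpha_jd_id_jK(p_i,p_j)-\sum_i\alpha_i$$
over the set $S=\{\alpha\in[0,C]^l:\sum_id_i\alpha_i=0\}$.

The decision function is $f=w+b$, where $w=\sum_i\alpha_id_iK(p_i,\cdot)$ and $b$ is an offset. Hence
$$\langle w,v\rangle=\sum_i\alpha_id_iv(p_i),\qquad v\in\mathcal H.\tag{1}$$

### B. Optimality Conditions

Put $F_i=w(p_i)-d_i$ and
$$I^\epsilon_{\rm up}=\{i:\alpha_i\le C-\epsilon,\ d_i=1\}\cup\{i:\alpha_i\ge\epsilon,\ d_i=-1\}.$$
Define $I^\epsilon_{\rm low}$ in the same way with the labels exchanged. The stopping test of [7] is
$$\min_{i\in I^\epsilon_{\rm up}}F_i>\max_{i\in I^\epsilon_{\rm low}}F_i-\tau.\tag{2}$$
For $\epsilon=0$, we read the inequalities defining the index sets as strict, which gives the usual test. Nothing below changes if equality is allowed in (2).

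After stopping, $-b$ is usually set to the midpoint of the minimum and maximum in (2), or to the average of $F_i$ over $I^\epsilon_{\rm up}\cap I^\epsilon_{\rm low}$. In both cases, $F_i+b\ge-\tau$ on $I^\epsilon_{\rm up}$ and $F_i+b\le\tau$ on $I^\epsilon_{\rm low}$. The output therefore belongs to the following set.

*Definition 2:* $\mathcal F^{(\tau,\epsilon)}$ is the set of functions $f=w+b$, with $\alpha\in S$, such that for all $i$
$$d_if(p_i)<1-\tau\ \Rightarrow\ \alpha_i\ge C-\epsilon,\qquad d_if(p_i)>1+\tau\ \Rightarrow\ \alpha_i\le\epsilon.\tag{3}$$

Conversely, the coefficients of every $f\in\mathcal F^{(\tau/3,0)}$ pass (2) when $\tau>0$, for any $\epsilon$.

### C. Statistical Setting

The samples are i.i.d. copies of $(p,d)$, where $p$ has a density $\mu$. Put $\eta(x)=\Pr\{d=1\mid p=x\}$, $\mu_+=\eta\mu$ and $\mu_-=(1-\eta)\mu$. The misclassification probability of $f$ exceeds the Bayes risk by
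$$\mathcal E(f)=\int_{\{(2\eta-1)f\le0\}}|2\eta-1|\,\mu\,dx,$$
where ties are counted against $f$. We write $\mathcal E_\Gamma(f)$ for the integral restricted to a set $\Gamma$.

The parameters $C$ and $\epsilon$ may depend on $l$. Except in Proposition 2, we assume
$$0\le\tau\le1/2,\qquad lC\ge4,\qquad 0\le\epsilon\le\sqrt{C/l}.\tag{4}$$
In particular, $\epsilon/C\le(lC)^{-1/2}\le1/2$. For consistency we also use
$$lC\to\infty,\qquad lC=o(l^{2s/n}).\tag{5}$$
A constant $C$ satisfies (5).

## IV. Consistency Analysis of Decomposition Methods

Except in Section IV-E, $K$ has finite order $s$. We fix an exponent $\gamma$ with
$$\max\{2s-n/2,\ s+1/2\}<\gamma<2s.\tag{6}$$

### A. Properties of $\mathcal F^{(\tau,\epsilon)}$

Call a sample *balanced* if each label occurs more than $2\sqrt{l/C}$ times. If both labels have positive probability and $lC\to\infty$, the probability of an unbalanced sample is at most $2e^{-l/c}$ for large $l$.

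*Lemma 1:* For a bounded kernel and a balanced sample, every $f\in\mathcal F^{(\tau,\epsilon)}$ satisfies
$$\|w\|+|b|+\|f\|_\infty\le c\sqrt{lC},\qquad\sum_i[d_if(p_i)]_-\le cl.$$

*Proof:* If $b>\|w\|_\infty+2$, then (3) gives $\alpha_i\le\epsilon$ for positive samples and $\alpha_i\ge C/2$ for negative ones. For a balanced sample, this contradicts $\sum d_i\alpha_i=0$. By symmetry, $|b|\le\|w\|_\infty+2$, so $\|f\|_\infty\le c\|w\|+2$. By (1) and (3),
$$\|w\|^2=\sum_i\alpha_id_if(p_i)\le2lC+\epsilon l\|f\|_\infty-\frac C2\sum_i[d_if(p_i)]_-.$$
Since $\epsilon l\le\sqrt{lC}$, both assertions follow. ■

*Lemma 2:* Assume (5). Let $g$ be bounded and Lipschitz, and let $\varphi$ be bounded and measurable. Then
$$\frac1l\sum_i\varphi(p_i,d_i)g(d_if(p_i))-\mathbb E\,\varphi(p,d)g(df(p))\to0$$
in probability, uniformly over $\|w\|+|b|\le c\sqrt{lC}$.

*Proof:* Up to an arbitrarily small error, we may restrict $p$ to a fixed cube. By (F3), these functions $f$ have a $\delta$-net on the cube of log-cardinality $O((lC)^{n/(2s)})=o(l)$. Apply Hoeffding's inequality to the net, and then let $\delta\to0$. ■

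For nonnegative functions $\sigma_\pm$ on $B(x,\rho)$, define the discrepancy
$$D(x,\rho;\sigma)=\max_{d=\pm1}\sup_v\Bigl|\sum_{i:d_i=d}\bigl[v\bigl(\tfrac{p_i-x}\rho\bigr)\bigr]_+-l\int\bigl[v\bigl(\tfrac{y-x}\rho\bigr)\bigr]_+\sigma_d(y)\,dy\Bigr|,$$
where $v$ is supported in $B_1$ and $\|v\|_s\le1$.

*Lemma 3:* If $N\ge l\Pr\{p\in B(x,\rho)\}$ and $\sigma_\pm=\mu_\pm$, then $\mathbb ED\le c\sqrt N$, and
$$\Pr\{D>t\}\le c\exp(-t^2/(cN)),\qquad0<t\le N.$$

*Proof:* Symmetrization and the contraction principle [22] remove the positive part. What remains is the expected dual norm of a randomly signed sum of point evaluations on $H^s$. These evaluations have bounded norms, and their expected number is at most $N$. Hence $\mathbb ED\le c\sqrt N$. If $t\ge2c\sqrt N$, apply (F5) with $t/2$. Otherwise the bound is trivial after enlarging $c$. ■

### B. Local Estimate

Fix $x$ with $\mu(x)>0$ and $1/2<\eta(x)<1$. Points with $0<\eta(x)<1/2$ are handled by exchanging the labels. Put
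$$\kappa=\min\{2\eta(x)-1,\ 1-\eta(x)\}.$$
We compare $f$ with one end of the interval $[1-\tau,1+\tau]$, as follows.

* *Case I, $\eta(x)\le2/3$.* Put $u=f-(1-\tau)$ and $\psi_+(z)=\min\{z,2\tau\}+\epsilon|z|/C$.
* *Case II, $\eta(x)>2/3$.* Put $u=f-(1+\tau)$ and $\psi_+(z)=\min\{z+2\tau,0\}+\epsilon|z|/C$.

In both cases, put $\psi_-(z)=\min\{-z,3\}+\epsilon|z|/C$. This choice makes the loss caused by $\tau$ proportional to $\kappa$, which is why $\tau_0$ will not depend on the distribution.

*Lemma 4:* Every $f\in\mathcal F^{(\tau,\epsilon)}$ satisfies $\alpha_id_iu(p_i)\le C\psi_{d_i}(u(p_i))$ for all $i$.

*Proof:* Round $\alpha_i$ to $C$ or $0$ in the two situations of (3). This changes the left side by at most $\epsilon|u(p_i)|$, so it suffices to treat $\epsilon=0$.

Let $d_i=1$. In Case I, $\alpha_i=C$ when $u<0$, and $\alpha_i=0$ when $u>2\tau$. In Case II, $\alpha_i=C$ when $u<-2\tau$, and $\alpha_i=0$ when $u>0$. If $d_i=-1$, then $\alpha_i=C$ when $u\ge0$, and $\alpha_i=0$ when $u<-3$. On the remaining intervals, use $0\le\alpha_i\le C$. ■

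*Lemma 5:* Put $\Psi(\eta',z)=\eta'\psi_+(z)+(1-\eta')\psi_-(z)$.

1. If $|\eta'-\eta(x)|\le\kappa/4$ and $\epsilon/C\le\kappa/4$, then $\Psi\le4\tau\kappa-\kappa|z|/4$.
2. If $\eta',\eta(x)\in[\eta_0,1-\eta_0]$ and $\epsilon/C\le\eta_0\kappa/2$, then $\Psi\le c(\kappa+|\eta'-\eta(x)|)-\eta_0\kappa|z|/2$, where $c$ depends on $\eta_0$.

*Proof:* Let $\Psi^0$ denote $\Psi$ without the term $\epsilon|z|/C$. Since $\min\{-z,3\}\le-z$, Cases I and II give, respectively,
$$\Psi^0\le2\tau(2\eta'-1)-(2\eta'-1)[z-2\tau]_--(1-\eta')[z-2\tau]_+,$$
$$\Psi^0\le2\tau(1-\eta')-(2\eta'-1)[z+2\tau]_--(1-\eta')[z+2\tau]_+.$$
Under the assumptions of 1), both $2\eta'-1$ and $1-\eta'$ are at least $\kappa/2$, and the first term in each line is at most $3\tau\kappa$. Thus $\Psi^0\le4\tau\kappa-\kappa|z|/2$, which proves 1).

For 2), consider $z\ge-3$ and $z<-3$ separately. In Case I this gives
$$\Psi^0\le3|2\eta'-1|-\eta_0[|z|-3]_+.$$
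In Case II the same bound holds with $1$ added, and there $\kappa\ge\eta_0$. Finally, use $\eta_0[|z|-3]_+\ge\eta_0\kappa|z|-3\kappa$. ■

For a constant $A\ge1$, define radii and amplitudes by
$$lC\mu(x)\kappa\rho_0^{2s}=2A,\qquad\rho_j=2^j\rho_0,\qquad M_j=2^{\gamma j}/4.\tag{7}$$

*Definition 3:* The scale $j$ is *good* if there are integrable functions $\sigma_\pm\ge0$ on $B(x,\rho_j)$ such that
$$lC\rho_j^{2s}\bigl(\sigma_+(y)\psi_+(z)+\sigma_-(y)\psi_-(z)\bigr)\le M_j^2-AM_j|z|\tag{8}$$
for all $y\in B(x,\rho_j)$ and $z\in\mathbb R$, and
$$C\rho_j^{2s-n}D(x,\rho_j;\sigma)\le M_j.\tag{9}$$

Goodness depends on the sample but not on $f$. The next result is the central step.

*Proposition 1:* There is an $A$, depending only on $K$, with the following property. Let $f\in\mathcal F^{(\tau,\epsilon)}$, and suppose that the scales $1,\dots,J$ are good. If
$$\rho_J\le1,\qquad\rho_J^{2s}\|u\|_\infty\le M_J,\qquad\sup_{B(x,\rho_k)}|u|\le M_k\quad(k\ge J),\tag{10}$$
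then $f(x)>0$.

*Proof:* We show that if (10) holds with $J$ replaced by a good scale $j\ge1$, then it holds with $j-1$. The first two inequalities are inherited because $\gamma<2s$. Iteration then gives $|u(x)|\le1/4$, and hence $f(x)\ge1/4$. All constants in this proof depend only on $K$, and not on $A$.

*Step 1: Rescaling.* Write $\rho=\rho_j$ and $M=M_j$, and put
$$U(y)=u(x+\rho y)/M,\qquad V(y)=w(x+\rho y)/M=U(y)-b'.$$
Since $w$ vanishes at infinity, $M|b'|\le\|u\|_\infty$. Therefore
$$|U(y)|\le\max\{1,2|y|\}^\gamma,\qquad\rho^{2s}|b'|\le1.\tag{11}$$
We must prove that $|U|\le2^{-\gamma}$ on $B_{1/2}$.

Put $a_\rho(\xi)=\rho^{2s}a(\xi/\rho)$ and $[v,v']=(2\pi)^{-n}\int a_\rho\hat v\,\overline{\hat v'}$. Uniformly in $\rho\le1$,
$$a_\rho(\xi)\ge|\xi|^{2s}/c,\qquad|\nabla a_\rho(\xi)|\le c\langle\xi\rangle^{2s-1}.\tag{12}$$
The bound (F1) also holds for $a_\rho$, with the same constant.

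Let $\varphi$ be smooth and supported in $B_1$. Apply (1) to the function $y\mapsto\varphi((y-x)/\rho)^2u(y)$. The left side is $M^2\rho^{n-2s}[V,\varphi^2U]$. By Lemma 4, the right side is at most
$$C\sum_i\varphi\bigl(\tfrac{p_i-x}\rho\bigr)^2\psi_{d_i}(u(p_i)).$$

Each $\psi_d$ is a linear combination of a bounded number of functions $[\pm z+t]_+$, with bounded coefficients and $|t|\le3\le12M$. Moreover, $\varphi^2[\pm u+t]_+=[\varphi^2(\pm u+t)]_+$. We may therefore replace the sum by the corresponding integral against $l\sigma_\pm$, at a cost of at most $cCDM(\|\varphi^2U\|_s+\|\varphi^2\|_s)$. Conditions (8) and (9) now give
$$[V,\varphi^2U]+A\int|U|\varphi^2\le c\bigl(\|\varphi^2U\|_s+\|\varphi^2\|_s\bigr).\tag{13}$$

*Step 2: Localization.* Let $r_k=1-2^{-k-1}$ for $k\ge0$. Choose smooth functions $0\le\varphi_k\le1$ that equal $1$ on $B_{r_k}$, are supported in $B_{(r_k+r_{k+1})/2}$, and have derivatives of order $m$ bounded by $c_m2^{km}$. Multiplication by $\varphi_k$ has norm at most $c^{k+1}$ on $H^t$ for $0\le t\le s$. Put
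$$X_k=\|\varphi_kU\|_s,\qquad Y=\varphi_{k+1}U,\qquad v=\varphi_k^2U=\varphi_k^2Y.$$

We have $V-Y=(1-\varphi_{k+1})U-b'$. The first term is supported at distance at least $2^{-k-3}$ from the support of $v$, and $|v|\le1$. By (F1), (11) and $\gamma<2s$,
$$|[V-Y,v]|\le c\int_{|y|\ge r_{k+1}}\frac{|U(y)|\,dy}{\operatorname{dist}(y,\operatorname{supp}v)^{n+2s}}+c\rho^{2s}|b'|\le c^{k+1}.\tag{14}$$
This computation is immediate for smooth $v$ and extends to our $v$ by mollification.

Next, $[Y,\varphi_k^2Y]-[\varphi_kY,\varphi_kY]$ equals
$$(2\pi)^{-2n}\iint\bigl(a_\rho(\xi')-a_\rho(\xi)\bigr)\hat\varphi_k(\xi-\xi')\hat Y(\xi')\,\overline{\widehat{\varphi_kY}(\xi)}\,d\xi\,d\xi'.$$
By (12) and $\langle\xi\rangle\le\sqrt2\langle\xi'\rangle\langle\xi-\xi'\rangle$,
$$|a_\rho(\xi')-a_\rho(\xi)|\le c\langle\xi-\xi'\rangle^{s+1/2}\langle\xi\rangle^{s-1/2}\langle\xi'\rangle^{s-1/2}.$$
Young's inequality bounds the double integral by $c^{k+1}\|Y\|_{s-1/2}^2$. Since $\|Y\|_0\le c$, interpolation bounds this in turn by $c^{k+1}X_{k+1}^{2-1/s}$. Finally, (12) gives $[\varphi_kY,\varphi_kY]\ge X_k^2/c-c$. Combining these estimates with (13) and (14), we obtain
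$$X_k^2+A\int|U|\varphi_k^2\le c^{k+1}(1+X_{k+1})^{2\vartheta},\qquad\vartheta=\max\Bigl\{\frac12,1-\frac1{2s}\Bigr\}<1.\tag{15}$$

*Step 3: Absorption.* By (15),
$$\log(1+X_k)\le c(k+1)+\vartheta\log(1+X_{k+1}).$$
Since $U$ is locally in $H^s$, the sequence $\log(1+X_k)$ grows at most linearly. Iterating therefore gives $X_1\le c$. Applying (15) with $k=0$ yields
$$X_0\le c,\qquad\int_{B_{1/2}}|U|\le c/A.$$
The first bound gives $U$ a fixed modulus of continuity on $B_{1/2}$. If $|U|>2^{-\gamma}$ at some point of this ball, the integral is consequently at least $1/c$. This is impossible for large $A$. ■

From now on, we fix this $A$ and put
$$\tau_0=\frac1{256A}.$$

*Lemma 6:* Let $\tau\le\tau_0$ and $\epsilon/C\le\kappa/4$. Suppose that on $B(x,\rho_j)$ the sum $\sigma=\sigma_++\sigma_-$ satisfies $\mu(x)/2\le\sigma\le2\mu(x)$ and $|\sigma_+/\sigma-\eta(x)|\le\kappa/4$. Then (8) holds.

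*Proof:* By Lemma 5 and (7), the left side of (8) is at most $4^{sj}(16A\tau-A|z|/4)$. The assertion follows from $s<\gamma<2s$. ■

### C. Consistency Proof

For a general density, we need a growth bound to start the iteration. Put $h=(lC)^{-1/(2s)}$, $\gamma'=(s+\gamma)/2$ and $m=\min\{\mu_+,\mu_-\}$. For $R\ge1$, let $Z_R$ be the set of Lebesgue points of $\mu_\pm$ at which $m>4R^{-1/2}$.

*Lemma 7:* Assume (5), and suppose that both labels have positive probability. Fix $R$. With probability tending to one, every $f\in\mathcal F^{(\tau,\epsilon)}$ has an exceptional set $N_f$ with $|N_f|\le cR^{-1/2}$ such that
$$\sup_{B(x,2^ih)}|f|\le cR\,2^{i\gamma'}\qquad(i\ge0)\tag{16}$$
whenever $x\in Z_R\setminus N_f$ and $l\ge l_0(x,R)$. Here $c$ depends only on $K$.

*Proof:* Let $g(z)=\min\{1,[-2z/R-1]_+\}$. Then $g=1$ for $z\le-R$, and $g(z)\le2[z]_-/R$. Lemmas 1 and 2 show that, with probability tending to one, $\int_{\{|f|\ge R\}}m\le c/R$ for all $f$. Define
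$$e_1(x)=\frac1{|B_h|}\int_{B(x,h)\cap\{|f|\ge R\}}m,\qquad e_2(x)=\sum_{j\ge0}4^{-j\gamma'}\operatorname{osc}(x,2^jh)^2,$$
where $\operatorname{osc}(x,\rho)=\inf_{\deg P<s}\sup_{B(x,\rho)}|f-P|$.

By Fubini's theorem, $\int e_1\le c/R$. By (F2), scaling and Fubini's theorem, $\int\operatorname{osc}(x,\rho)^2dx\le c\rho^{2s}\|w\|^2$. Since $\|w\|^2\le ch^{-2s}$ and $\gamma'>s$, we get $\int e_2\le c$. Thus
$$N_f=\{e_1>R^{-1/2}\}\cup\{e_2>R\}$$
has the stated measure.

Let $x\in Z_R\setminus N_f$. Because $x$ is a Lebesgue point of $m$, we have $|f|<R$ on at least half of $B(x,h)$ for $l\ge l_0(x,R)$. Let $P_j$ attain $\operatorname{osc}(x,2^jh)$. By (F4), $|P_0|\le cR$ on $B(x,h)$. Also, $|P_{j+1}-P_j|\le cR2^{j\gamma'}$ on $B(x,2^jh)$. Since the degrees are below $s$, passing from $B(x,2^jh)$ to $B(x,2^ih)$ multiplies such a bound by at most $c2^{(i-j)s}$. Summation over $j<i$ proves (16). ■

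We can now prove the main result.

*Theorem 1:* Let $K$ have finite order and let $\tau\le\tau_0$. Assume (4) and (5). Then, for every distribution in which $p$ has a density,
$$\sup_{f\in\mathcal F^{(\tau,\epsilon)}}\mathcal E(f)\to0\quad\text{in probability}.$$

*Proof:* If one label has probability zero, then $\alpha=0$, and (3) forces $b$ to have the correct sign. We may thus assume that both labels have positive probability and that the sample is balanced.

*Points without label noise.* Let $Z=\{\eta=1\}$ and $\delta>0$. Choose a smooth, compactly supported $\varphi$ with $0\le\varphi\le1$ and $\int|\varphi-1_Z|\mu\le\delta$. Put $g(z)=\min\{1,[1-2z]_+\}$. For a positive sample, $g(f(p_i))>0$ implies $\alpha_i\ge C/2$. By (1),
$$\frac C2\sum_{d_i=1}\varphi(p_i)g(f(p_i))\le C\sum_{d_i=-1}\varphi(p_i)+\langle w,\varphi\rangle.$$
The last term is $O(\sqrt{lC})=o(lC)$. Since $\int\varphi\mu_-\le\delta$, Lemma 2 gives
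$$\int_{Z\cap\{f\le0\}}\mu\le3\delta+o(1)$$
in probability, uniformly in $f$. As $\delta$ is arbitrary, the contribution of $Z$ vanishes. The set $\{\eta=0\}$ is symmetric.

*Points with label noise.* Fix $R$ and $x\in Z_R$ with $\eta(x)>1/2$. The ratio $\rho_0/h$ depends only on $x$. Since $\gamma'<\gamma$, there is a $J=J(x,R)$ for which (16) implies the last condition in (10). The first two conditions hold for large $l$, because $h\to0$ and $\|u\|_\infty\le ch^{-s}$.

For $1\le j\le J$, take the constant functions $\sigma_\pm=\mu_\pm(x)$. Lemma 6 gives (8) for large $l$. By Lemma 3 and the Lebesgue point property,
$$\mathbb ED(x,\rho_j;\sigma)=O(\sqrt{lh^n})+o(lh^n)=o(lh^n),$$
where we used $lh^n\to\infty$ from (5). Since $C\rho_j^{2s-n}$ is a constant multiple of $1/(lh^n)$, condition (9) holds with probability tending to one. Points with $\eta(x)<1/2$ are symmetric.

Let $G_l$ be the set of $x\in Z_R$, $\eta(x)\ne1/2$, for which one of these requirements fails or $l<l_0(x,R)$. This set does not depend on $f$. By dominated convergence, $\mathbb E\int_{G_l}\mu\to0$. On the event of Lemma 7, Proposition 1 shows that every $f$ has the Bayes sign at all points of $Z_R\setminus(N_f\cup G_l)$ with $\eta\ne1/2$.

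Finally, let $R\to\infty$. The sets $Z_R$ exhaust $\{m>0\}$ up to a null set. Also, $\int_{N_f}\mu$ becomes uniformly small, because $\mu$ is integrable and $|N_f|\le cR^{-1/2}$. ■

### D. Rate of Convergence

*Theorem 2:* Let $K$ have finite order, and let $\Gamma$ be compact. Suppose that, in a neighborhood of $\Gamma$, the density $\mu$ is continuous and positive, $0<\eta<1$, and $\eta$ is Hölder continuous with exponent $\beta\in(0,1]$. Assume (4), $\tau\le\tau_0$ and
$$C=C_0\,l^{(2s-n-\beta)/(2\beta+n)}$$
for a constant $C_0>0$. Then, for every $x\in\Gamma$,
$$\Pr\{\exists f\in\mathcal F^{(\tau,\epsilon)}:(2\eta(x)-1)f(x)\le0\}\le c\exp\bigl(-l^{\beta/(2\beta+n)}|2\eta(x)-1|/c\bigr).\tag{17}$$
If, in addition, $\Pr\{p\in\Gamma,\ 0<|2\eta(p)-1|\le t\}\le C_1t^\nu$ for all $t>0$, then
$$\mathbb E\sup_{f\in\mathcal F^{(\tau,\epsilon)}}\mathcal E_\Gamma(f)\le c\,l^{-\beta(1+\nu)/(2\beta+n)}.\tag{18}$$

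*Proof:* Choose $r\in(0,1]$ and $\eta_0>0$ so that, for all $x\in\Gamma$, the hypotheses hold on $B(x,r)$, with $\mu(x)/2\le\mu\le2\mu(x)$ and $\eta_0\le\eta\le1-\eta_0$ there. Constants may now depend on these data.

Fix $x$ with $\eta(x)>1/2$. In this proof, put $h=l^{-1/(2\beta+n)}$ and $\Lambda=\kappa/h^\beta$. Since $\kappa\ge\eta_0(2\eta(x)-1)$, it suffices to bound the probability by $ce^{-\Lambda/c}$. We may assume that $\Lambda$, and hence $l$, is large. We have
$$lC=C_0h^{-2s-\beta},\qquad\rho_0\asymp h\Lambda^{-1/(2s)},\qquad\epsilon/C\le ch^{s+\beta/2}\le c\kappa/\Lambda.$$
In particular, the conditions on $\epsilon$ in Lemma 5 hold.

Let $J$ be the largest index with $\rho_J\le r$. Then $M_J\ge h^{-\gamma}/c$. For a balanced sample, Lemma 1 gives $\|u\|_\infty\le ch^{-s-\beta/2}$. By (6), this is at most $M_J$, so (10) holds.

Take $\sigma_\pm=\mu_\pm$ and $1\le j\le J$. If $|\eta-\eta(x)|\le\kappa/4$ on $B(x,\rho_j)$, Lemma 6 gives (8). Otherwise $\kappa\le c\rho_j^\beta$, so $2^j\ge\Lambda^{1/\beta}/c$. By Lemma 5, the left side of (8) is then at most
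$$c\,2^{j(2s+\beta)}-\eta_0A4^{sj}|z|/2.$$
Since $2^j$ is large and $2s+\beta<2\gamma<4s$, condition (8) holds in this case too.

By (7), condition (9) reads $D\le t_j$, where
$$t_j=\frac{\kappa l\mu(x)\rho_0^n}{8A}\,2^{j(\gamma+n-2s)}.$$
Apply Lemma 3 with $N_j=2^{n+1}l\mu(x)\rho_j^n\ge t_j$. Since $\kappa^2l\rho_0^n\asymp\Lambda^{2-n/(2s)}\ge\Lambda$, we have
$$t_j^2/N_j\ge\Lambda\,2^{j(2\gamma+n-4s)}/c.$$
The exponent $2\gamma+n-4s$ is positive by (6), so the failure probabilities sum to at most $ce^{-\Lambda/c}$. The probability of an unbalanced sample obeys the same bound, because $\Lambda\le l$. Proposition 1 now gives (17).

For (18), integrate (17) against $|2\eta-1|\mu$ and split $\Gamma$ into the sets on which $|2\eta-1|\asymp2^ih^\beta$, as in [15, Lemma 3.1]. This gives the bound
$$ch^{\beta(1+\nu)}\Bigl(1+\sum_{i\ge0}2^{i(1+\nu)}e^{-2^i/c}\Bigr)\le ch^{\beta(1+\nu)}.\qquad■$$

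*Remark 1:* The exponent in (18) is the minimax exponent of [15, Theorem 3.5]. For $\beta\nu\le1$, it is also optimal for the restricted risk used here. Let $\mu$ be uniform on a cube, and let $\Gamma$ be a smaller concentric cube. Place about $h^{\beta\nu-n}$ disjoint balls $B(x_j,h)$ in $\Gamma$, and put
$$\eta=\frac12+\frac1c\sum_j\pm[h-|x-x_j|]_+^\beta.$$
All hypotheses hold uniformly in the signs. Changing one sign gives a Kullback–Leibler divergence $O(lh^{n+2\beta})=O(1)$. Assouad's lemma [23] therefore gives a lower bound of order $h^{\beta(1+\nu)}$ for every learning method.

### E. Limits of the Stopping Test

The finite order assumption cannot be dropped. Our construction uses trigonometric sums of the kind employed by Fejér to obtain divergent Fourier series [24, Ch. VIII].

*Theorem 3:* Let $K(x,y)=e^{-\omega|x-y|^2}$ with $\omega>0$ fixed. Let the coordinates of $p$ be independent with the arcsine law on $[-1,1]$, and let $\eta\equiv2/3$. For every $\tau\in(0,1/2]$, there is a $\delta>0$ with the following property. If $lC\to\infty$ and $C\le l^{O(1)}$, then with probability tending to one, $\mathcal F^{(\tau,0)}$ contains a function $f$ with $\mathcal E(f)\ge\delta$.

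*Proof:* Suprema in this proof are over $[-1,1]^n$, and $T_k$ denotes the Chebyshev polynomial of degree $k$.

*Step 1: A polynomial aligned with $T_{J+1}$.* Put $G(\theta)=\sum_{j=1}^Je^{ij\theta}/j$, where $|\theta|\le\pi$. The terms with $j\le1/|\theta|$ have positive real parts, and their imaginary parts sum to at most $1$ in absolute value. By Abel summation, the remaining terms have a sum of modulus at most $\pi$. Thus $\operatorname{Re}G\ge-\pi$ and $|\operatorname{Im}G|\le1+\pi$.

Define a polynomial $Q$ of degree $J$ by
$$Q(\cos\theta)=\frac\tau{20}\sum_{j=1}^J\frac{\cos(J+1-j)\theta}j=\frac\tau{20}\bigl(\operatorname{Re}G\cos(J+1)\theta+\operatorname{Im}G\sin(J+1)\theta\bigr).$$
Since the harmonic series diverges, we can fix $J$ so that $\max_{[-1,1]}|Q|=Q(1)\in[1.4,1.5]$. The bounds on $G$ show that $Q<\tau/2$ wherever $T_{J+1}\le0$, and $Q>-\tau/2$ wherever $T_{J+1}\ge0$. By compactness, there is a $\zeta\in(0,1)$ such that
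$$Q\ge\tau/2\ \Rightarrow\ T_{J+1}>\zeta,\qquad Q\le-\tau/2\ \Rightarrow\ T_{J+1}<-\zeta.\tag{19}$$

Let $k$ be the largest integer with $k^{(J+3/4)k}\le lC$. Then $k\to\infty$, $k=o(\log l)$ and $lC=k^{(J+3/4)k+o(k)}$. Put
$$N=(J+1)k,\qquad f_0(x)=1-Q(T_k(x_1)),\qquad E=\{x\in[-1,1]^n:|T_N(x_1)|\le\zeta\}.$$
Let $\chi=\operatorname{sign}T_N(x_1)$ outside $E$, and $\chi=0$ on $E$. With $x_1=\cos\theta$, the function $\chi$ changes sign under $\theta\mapsto\theta+\pi/N$. Hence $\mathbb E\chi(p)P(p)=0$ for every polynomial $P$ of degree below $N$.

Since $T_k$ preserves the arcsine law, the sets $E$ and $\{f_0\le-1/4\}$ have positive probabilities that do not depend on $k$.

*Step 2: An accepted solution.* Put $f_1=1+w_1$, where
$$w_1(x)=-Q(T_k(x_1))\,e^{-\omega|x|^2}\sum_{i\le k/4}\frac{(\omega|x|^2)^i}{i!}.$$
Then $\sup|f_1-f_0|\to0$. The polynomial factor has degree at most $(J+1/2)k$, and its coefficients have absolute sum $e^{O(k)}$. Since $\|x^me^{-\omega|x|^2}\|^2=m!/(2\omega)^{|m|}$ [25],
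$$\|w_1\|^2/(lC)\le k^{-k/4+o(k)}.\tag{20}$$

For negative samples, put $m_i=1$. For positive samples, let $m_i$ be the projection of $f_1(p_i)$ onto $[1-\tau,1+\tau]$. Assume that the sample is balanced, and let $f=w+b$ minimize
$$\frac12\|w\|^2+C\sum_i[m_i-d_if(p_i)]_+.\tag{21}$$
By Lagrange duality, $f$ has coefficients $\alpha\in S$ with $\alpha_i=C$ if $d_if(p_i)<m_i$, and $\alpha_i=0$ if $d_if(p_i)>m_i$. Thus $f\in\mathcal F^{(\tau,0)}$.

*Step 3: This solution approaches $f_0$.* Put $v=f-f_1$ and
$$g(x,-1,z)=z,\qquad g(x,1,z)=-\frac{1+\chi(x)}2z+\frac{1_E(x)}2|z|.$$
For large $l$,
$$[m_i-d_if(p_i)]_+-[m_i-d_if_1(p_i)]_+\ge g(p_i,d_i,v(p_i)).\tag{22}$$
For negative samples, this follows from $f_1>-1$. For positive samples, (19) gives $\chi=1$ when $f_1<1-\tau$, and $\chi=-1$ when $f_1>1+\tau$. In the remaining case, the left side is $[v(p_i)]_-$, which dominates $g$ for each value of $\chi$.

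Let $L(v)=l^{-1}\sum_ig(p_i,d_i,v(p_i))$. Comparing $f$ with $f_1$ in (21), and using (20) and (22), we get $L(v)\le k^{-k/4+o(k)}$.

Let $P$ be the Taylor polynomial of $v$ at the origin of degree $N-1$. Differentiating the reproducing identity bounds each $N$th directional derivative of $v$ by $(4\omega N)^{N/2}\|w-w_1\|$. By Lemma 1,
$$\sup|v-P|\le e^{O(N)}N^{-N/2}\sqrt{lC}\le k^{-k/8+o(k)}.$$
Since $g$ is 1-Lipschitz in $z$, it follows that $L(P)\le k^{-k/8+o(k)}$.

On the other hand, for every fixed polynomial $P'$ of degree below $N$, the orthogonality of $\chi$ gives
$$\mathbb EL(P')=\tfrac13\mathbb E\,1_E(p)|P'(p)|\ge e^{-O(k)}\sup|P'|.$$
For the last inequality, note that $\mu$ is bounded below on the cube and $|E|\ge1/c$. Apply (F4) to the half of $E$ on which $|P'|$ is smallest.

These polynomials form a space of dimension at most $N^n$. Its unit ball has a $1/l$-net of size at most $(3l)^{N^n}$. By Hoeffding's inequality and positive homogeneity, with probability tending to one,
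$$|L(P')-\mathbb EL(P')|\le l^{-1/3}\sup|P'|$$
for all $P'$ simultaneously. Because $e^{O(k)}=l^{o(1)}$, we conclude that
$$\sup|P|\le e^{O(k)}k^{-k/8+o(k)}\to0.$$
Therefore $\sup|f-f_0|\to0$. The Bayes classifier is the constant $1$, whereas $f<0$ on $\{f_0\le-1/4\}$. We may take $\delta$ to be one third of the probability of this set. ■

The second tolerance behaves differently from the first, even for kernels of finite order.

*Proposition 2:* Let $K$ have finite order, assume (5), and let $\epsilon=\theta C$ with $\theta\in(0,1/2)$ fixed. Put $\lambda=1-\theta/2$, and let $\eta$ be a constant with $\eta>1/2$ and $\lambda\eta<1-\eta$. Then there are solutions that pass (2) for every $\tau>0$ and satisfy $\mathcal E(f)\to2\eta-1$ in probability.

*Proof:* Solve Problem 1 exactly, with the upper bound for positive samples lowered to $\lambda C$. Since $\lambda C>C-\epsilon$, the solution passes (2).

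The function $f$ minimizes the regularized hinge loss with weight $\lambda$ on positive samples. Comparison with the constant $-1$ gives $\|w\|^2\le4lC$, and $|b|\le\|w\|_\infty+1$ when both labels occur. Let $\bar f$ be $f$ clipped to $[-1,1]$, which does not increase the loss. The same comparison and Lemma 2 give
$$2\lambda\eta+(1-\eta-\lambda\eta)\int(1+\bar f)\mu\le2\lambda\eta+o(1)$$
in probability. Hence $\int_{\{f\ge0\}}\mu\to0$. ■

## V. Application to Existing Learning Algorithms

### A. Generalized SMO Algorithm and SVM$^{\rm light}$

Theorems 1 and 2 use nothing about a solver except (3). They therefore apply regardless of the working set selection, the initial point, or the accuracy of the subproblem solutions. Shrinking is also allowed, provided that the final test covers all variables.

In particular, consider any method covered by [7, Theorem 3], including the versions of generalized SMO and SVM$^{\rm light}$ given there. With a kernel of finite order, a fixed $\tau\in(0,\tau_0]$, and parameters satisfying (4), (5) and $0<\epsilon<C/2$, it terminates and returns a Bayes consistent classifier.

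### B. SMO with a Fixed Step

A constant tolerance also reduces the number of updates needed. The following algorithm uses fixed steps, as does the margin perceptron with unlearning [26]. Put $K_0=K(x,x)$.

*Algorithm 1:* Given $\tau>0$, put $m=\lceil4K_0C/\tau\rceil$ and $t=C/m$.

1. Set $\alpha=0$.
2. If (2) holds with $\epsilon=0$, choose $b$ as in Section III-B and stop.
3. Select any $i\in I^0_{\rm up}$ and $j\in I^0_{\rm low}$ with $F_i\le F_j-\tau$.
4. Add $d_it$ to $\alpha_i$, subtract $d_jt$ from $\alpha_j$, and go to Step 2.

*Corollary 1:* Use the Laplace kernel, a constant $C$ and a fixed $\tau\in(0,\tau_0]$. For every selection of pairs, Algorithm 1 stops after $O(l)$ updates, and its output is Bayes consistent for every distribution with a density. Under the distributional assumptions of Theorem 2 with $\beta=1$, its expected excess risk on $\Gamma$ is $O(l^{-(1+\nu)/(n+2)})$.

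*Proof:* All variables remain multiples of $t$, so every update is feasible. An update changes $W$ by at most $-\tau t+2K_0t^2\le-\tau t/2$. Since $W(0)=0$ and $W\ge-lC$, there are at most $2lm/\tau$ updates. Consistency follows from Theorem 1. For $2s=n+1$ and $\beta=1$, the value of $C$ in Theorem 2 is constant, which gives the rate. ■

Thus the kernel width, $C$ and $\tau$ can all stay fixed, and none needs to depend on $\nu$. For comparison, the bound in [27] for reaching a normalized duality gap $\delta$ has a term of order $lC/\delta$. For constant $C$, that term is superlinear in $l$ whenever $\delta\to0$.

## VI. Concluding Remarks

We have shown that, for kernels of finite order, the stopping test certifies Bayes consistency at a tolerance independent of the sample size and the distribution. Under the assumptions of Theorem 2, it also certifies the minimax rate. For a Gaussian kernel of fixed width, no fixed tolerance certifies consistency.

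The results have several limits. We have not computed $\tau_0$, and we do not claim that it exceeds the default values used in software. Theorem 1 requires a density, and Theorem 2 does not cover the boundary of the support. Theorem 3 concerns the solutions that the test accepts. Whether a particular selection rule started from zero reaches such a solution remains open, as does the case of a shrinking Gaussian width.
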